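\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Gal}{Gal}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\herm}{^{\mathsf H}}
\newcommand{\conj}[1]{\overline{#1}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HB}{H_{\mathrm{BS}}}
\renewcommand{\Re}{\mathrm{Re}}
\renewcommand{\Im}{\mathrm{Im}}

\title{Finite Algorithms Built from Hermitian Kernels for the
Bethe--Salpeter Eigenvalue Problem and the Hamiltonian Hessenberg Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

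\maketitle

\begin{abstract}
A definite Bethe--Salpeter eigenvalue problem can be solved by a Cholesky
factorization and one Hermitian eigendecomposition.
The general problem is equivalent to the real Hamiltonian eigenvalue problem,
for which a finite reduction to Hamiltonian Hessenberg form has been sought
since the 1980s.
We determine, in exact arithmetic, what finitely many calls to a Hermitian
eigensolver can do for these two tasks.
For almost every Bethe--Salpeter matrix of order \(2n\geq10\), such calls,
combined with arithmetic and radicals, can produce a nontrivial invariant
subspace if and only if every eigenvalue is real or purely imaginary.
If square roots are taken only to form Euclidean norms, as in Givens and
Householder transformations, the Hessenberg form is also out of reach.
For almost all control problems with \(n\) states, \(m\) inputs and \(p\)
outputs, the lower left block then keeps rank at least
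\(\min\{m,p,\lfloor(n+2)/4\rfloor\}\), which is sharp for
\(n\geq4\min\{m,p\}-2\).
In contrast, the eigensolver together with unrestricted square roots reduces
every real Hamiltonian matrix without imaginary eigenvalues to Hamiltonian
Hessenberg form, in a number of steps bounded in terms of \(n\) alone.
The bound is not explicit.
Whether square roots suffice without the eigensolver is left open; we show that
this is equivalent to a case of the Bogomolov--Positselski conjecture.

\medskip

\textbf{Keywords:}
Bethe--Salpeter equation,
Hamiltonian eigenvalue problems,
Hamiltonian Hessenberg form,
Van Loan's curse,
finite algorithms
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Optical excitation energies of molecules and solids are commonly computed as
eigenvalues of a discretized Bethe--Salpeter Hamiltonian
\begin{equation}
\label{eq:BSE}
\HB=\begin{bmatrix} A & B \\ -\conj B & -\conj A \end{bmatrix},
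\qquad A=A\herm,\quad B=B\trans\in\CC^{n\times n}.
\end{equation}
Shao, da Jornada, Yang, Deslippe and Louie~\cite{SJYDL} showed that \(\HB\) is
unitarily similar to \(\mi H\), where
\begin{equation}
\label{eq:Hr}
H=\begin{bmatrix} \Im(A+B) & -\Re(A-B) \\ \Re(A+B) & \Im(A-B) \end{bmatrix}.
\end{equation}
This matrix is real and \emph{Hamiltonian}, that is, \(JH\) is symmetric for
\(J=\bigl[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\bigr]\).
They also showed that every real Hamiltonian matrix arises in this way.
In the \emph{definite} case, where \(\diag\{I_n,-I_n\}\HB\) is positive
definite, they solved the problem with a Cholesky factorization, some matrix
products, and one call to a Hermitian eigensolver.
The attraction of such a method is that all of its iteration takes place inside
a well understood library kernel.
For indefinite problems they referred to general Hamiltonian eigensolvers, and
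noted the lack of efficient parallel implementations.
One would like to know whether their strategy extends to these problems, or at
least to a useful part of the computation.

The natural candidate for such a part is the reduction to condensed form.
A Hamiltonian matrix is in \emph{Hamiltonian Hessenberg form} if its \((1,1)\)
block is upper Hessenberg and its \((2,1)\) block is a multiple of
\(e_ne_n\trans\).
This is the form on which the Hamiltonian QR algorithm of Byers~\cite{Byers}
operates.
By the Schur decomposition of Paige and Van Loan~\cite{PVL}, an orthogonal
symplectic similarity to this form exists whenever \(H\) has no eigenvalue on
the imaginary axis.
An important class of such matrices comes from linear-quadratic control:
\begin{equation}
\label{eq:LQ}
H=\begin{bmatrix} F & -GG\trans \\ -C\trans C & -F\trans \end{bmatrix},
\qquad F\in\RR^{n\times n},\quad G\in\RR^{n\times m},\quad C\in\RR^{p\times n},
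\end{equation}
has no imaginary eigenvalue if \((F,G,C)\) is controllable and observable.
Byers gave a finite reduction for \(\min\{m,p\}=1\).
None has been found in general.
This gap, and the resulting difficulty of finding a structure preserving
analogue of the QR algorithm, are known as \emph{Van Loan's curse};
see~\cite{BKM} for a survey.

Ammar and Mehrmann~\cite{AM} showed that the first column of a transformation
to unreduced Hessenberg form must solve a system of \(n-1\) quadratic
equations, and that there is no solution when \(JH\) is definite.
This does not decide whether a finite reduction is possible when the form does
exist.
The solutions then form a set of positive dimension, so the Abel--Ruffini
theorem does not apply.
Later methods avoid the Hessenberg form~\cite{CLM,MSW} or use nonunitary
transformations~\cite{GLZ}.

In this paper, we study both questions for algorithms that stop after finitely
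many exact operations.
Besides arithmetic, they may use a kernel (E) that returns the eigenvalues of a
symmetric matrix of any order, a kernel (R) that returns the square root of a
nonnegative number, or both.
Kernel (E) alone already provides Givens and Householder transformations, the
QR factorization, and the singular value decomposition.
Kernel (R) adds the Cholesky factorization and hyperbolic rotations.

For the eigenvalue problem with \(n\geq5\), we find that the strategy
of~\cite{SJYDL} extends to all matrices whose eigenvalues lie on the two
coordinate axes, and to almost no others.
A single quadruple of eigenvalues off the axes prevents the computation of any
eigenvalue, including the real ones.

For the Hessenberg reduction, we prove that no algorithm based on (E) alone
works.
This remains true for~\eqref{eq:LQ} with \(m,p\geq2\) and \(n\geq6\), where the
factors \(G\) and \(C\) are supplied and the form exists for almost all data.
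When \(n\geq4\min\{m,p\}-2\), such an algorithm cannot even lower the rank of
the \((2,1)\) block below \(\min\{m,p\}\).
We then prove that (E) and (R) together do give a reduction of bounded length,
for every \(H\) without imaginary eigenvalues.
Thus the Hessenberg reduction is strictly easier than the algebraic Riccati
equation.
Table~\ref{tab:summary} summarizes the results.
They concern exact arithmetic, and we make no claim about numerical stability.

\begin{table}[!tb]
\centering
\caption{What a finite algorithm can compute. Here ``no'' means failure on
almost all inputs.}
\label{tab:summary}
\begin{tabular}{lll}
\hline
kernels & a nontrivial invariant subspace & Hamiltonian Hessenberg form \\
& (\(n\geq5\), an eigenvalue off the axes)
& (\(H\) without imaginary eigenvalues) \\
\hline
(E) & no & no for \(n\geq2\) (Theorem~\ref{thm:curse}) \\
(R) & no & open in general (Theorem~\ref{thm:sqrt}) \\
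(E) and (R) & no (Theorem~\ref{thm:eig}) & yes (Theorem~\ref{thm:reduction}) \\
\hline
\end{tabular}
\end{table}

The paper proceeds as follows.
Section~\ref{sec:properties} defines finite algorithms and describes the
numbers that they can produce.
Section~\ref{sec:obstructions} contains the two impossibility theorems.
In Section~\ref{sec:algorithms}, we construct the finite reduction and discuss
the case of square roots alone.

\section{Properties of finite algorithms}
\label{sec:properties}
We use standard facts on quadratic and Hermitian forms from~\cite{Lam,Scharlau}
and on valuations from~\cite{EP}.

\subsection{Kernels and generic inputs}
A \emph{finite algorithm} starts from an input \(a\in\RR^N\) and finitely many
real constants, and stops after finitely many steps.
It may add, subtract, multiply, divide, and branch on comparisons.
It may also call those of the following kernels that we allow.
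\begin{itemize}
\item[(E)] Return the eigenvalues of a real symmetric matrix whose entries have
already been computed.
\item[(R)] Return the square root of a nonnegative number that has already been
computed.
\end{itemize}
Complex numbers are stored as pairs of real numbers.
The number of steps may depend on the input.
If the total number of values computed and comparisons made is bounded in terms
of the dimensions alone, we say that the algorithm has \emph{bounded length}.
Our negative results do not assume bounded length.

Since \(\sqrt{x^2+y^2}\) is an eigenvalue of
\(\bigl[\begin{smallmatrix}x&y\\y&-x\end{smallmatrix}\bigr]\), kernel (E)
provides Euclidean norms.
It therefore provides Givens rotations, Householder reflections and
Gram--Schmidt orthogonalization.
Orthonormal eigenvectors are obtained from the eigenvalues by elimination and
orthogonalization.
The usual embeddings in symmetric matrices then give the spectral
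decompositions of Hermitian and skew-symmetric matrices, and the singular value
and polar decompositions.

Let \(k_0\) be the field generated by the constants of an algorithm.
We call \(a\) \emph{generic} if its coordinates are algebraically independent
over \(k_0\).
Since \(k_0\) is countable, almost every \(a\in\RR^N\) is generic.
We consider three kinds of input:
\begin{itemize}
\item[(I)] the independent real parameters of \(A\) and \(B\)
in~\eqref{eq:BSE}, or equivalently those of a real Hamiltonian matrix;
\item[(II)] the same with \(A\) and \(B\) real;
\item[(III)] the entries of \(F\), \(G\), \(C\) in~\eqref{eq:LQ}, where
\(m,p\geq1\).
\end{itemize}
In each case, the entries of \(H=H(a)\) are polynomials in \(a\) with rational
coefficients.
For an algorithm of bounded length, the set of inputs on which it solves one of
our problems is semialgebraic.
A semialgebraic null set lies in an algebraic hypersurface, so for these
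algorithms our negative results also apply to all rational inputs off a
hypersurface.

Kernels (E) and (R) together solve every polynomial equation that has only real
roots.
Recall that an ordered field is \emph{Euclidean} if its positive elements are
squares.

\begin{lemma}[\cite{Fiedler,Schmeisser}]
\label{lem:jacobi}
Let \(\FF\) be Euclidean, and let \(f\in\FF[\theta]\) be monic of degree \(d\)
with \(d\) distinct roots in the real closure of \(\FF\).
Then \(f\) is the characteristic polynomial of a symmetric tridiagonal matrix
over \(\FF\), which can be formed with \(O(d^2)\) arithmetic operations and
\(d-1\) square roots.
\end{lemma}

Indeed, the monic Sturm sequence of \(f=f_d\) satisfies
\(f_k=(\theta-\alpha_k)f_{k-1}-\beta_kf_{k-2}\) with \(\beta_k>0\), and the
matrix has the entries \(\alpha_k\) and \(\sqrt{\beta_k}\).

Kernel (E) alone is much weaker.
Call \(\RR((x_1))\cdots((x_k))\), where \(k\geq0\), a \emph{Laurent field}.
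The next lemma is a formal version of Rellich's perturbation theorem; fields
with this property are studied in~\cite{Waterhouse}.

\begin{lemma}
\label{lem:rellich}
All eigenvalues of a symmetric matrix over a Laurent field \(\KK\) lie in
\(\KK\).
\end{lemma}
\begin{proof}
The union over \(d\) of the fields \(\CC((x_1^{1/d}))\cdots((x_k^{1/d}))\) is
algebraically closed, and its series with real coefficients form a real closed
field.
Hence every eigenvalue \(\lambda\) of a symmetric matrix over \(\KK\) is such a
series with real coefficients.
For fixed \(j\), multiplying each monomial \(x^\alpha\) by
\(\exp(\mi\pi\alpha_j)\) is a field automorphism that maps \(\KK\) to itself.
It sends \(\lambda\) to an eigenvalue of another symmetric matrix over \(\KK\),
whose coefficients are again real.
Therefore \(\alpha_j\) is an integer for every monomial that occurs in
\(\lambda\).
\end{proof}

It follows that a computation on one generic real input can be transferred to
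any input over any Laurent field.
By a \emph{place} from \(\FF\) to \(\KK\), we mean a homomorphism
\(\pi\colon\mathcal O\to\KK\), where \(\mathcal O\) is a valuation ring of
\(\FF\) and the kernel of \(\pi\) is its maximal ideal.

\begin{lemma}
\label{lem:place}
Let a finite algorithm using only \emph{(E)} run on a generic input
\(a\in\RR^N\), and let \(\FF\) be the field generated over \(k_0(a)\) by the
computed numbers.
For every Laurent field \(\KK\) and every \(a^0\in\KK^N\), there is a place
\(\pi\) from \(\FF\) to \(\KK\) with \(\pi(a)=a^0\).
\end{lemma}
\begin{proof}
Let \(\KK'=\KK((\varepsilon_1))\cdots((\varepsilon_N))\).
The elements \(a^0_j+\varepsilon_j\) are algebraically independent over
\(k_0\), so \(a_j\mapsto a^0_j+\varepsilon_j\) embeds \(k_0(a)\) in \(\KK'\).
Suppose that this embedding has been extended to a field \(\FF_1\), and let
\(\lambda\) be an eigenvalue of a symmetric matrix over \(\FF_1\).
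The image of the minimal polynomial of \(\lambda\) divides the characteristic
polynomial of a symmetric matrix over \(\KK'\).
By Lemma~\ref{lem:rellich} it has a root in \(\KK'\), so the embedding extends
to \(\FF_1(\lambda)\).
After finitely many steps we have embedded \(\FF\) in \(\KK'\).
Now compose with the place from \(\KK'\) to \(\KK\) that sets
\(\varepsilon_N,\dotsc,\varepsilon_1\) to zero in turn.
\end{proof}

As a first consequence, the square roots in the definite solver
of~\cite{SJYDL} cannot be dispensed with.
If (E) alone produced a real eigenvalue of a generic \(\HB\), then
Lemma~\ref{lem:place} with \(\KK=\RR\) would give a real root of the monic
polynomial \(\det(\lambda I-\HB)\) for all \(A\) and \(B\).
There is none for \(A=0\) and \(B=I_n\).

\subsection{The coupling rank}
\label{subsec:coupling}
Let \(H\) be Hamiltonian over a field \(\FF\) of characteristic zero.
A subspace of \(\FF^{2n}\) is \emph{isotropic} if the form \(x\trans Jy\)
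vanishes on it, and \emph{Lagrangian} if it also has dimension \(n\).
We define the \emph{coupling rank} of a Lagrangian subspace \(\mathcal V\) as
the rank of the symmetric form \(x\trans JHy\) on \(\mathcal V\).

If \(S\) is symplectic and \(U\) consists of its first \(n\) columns, then the
\((2,1)\) block of \(S^{-1}HS\) is \(U\trans JHU\).
Hence a Hamiltonian Hessenberg form yields a Lagrangian subspace of coupling
rank at most one.
The converse holds over a Euclidean field.
Given such a subspace, take an orthonormal basis \(U\) and apply the orthogonal
symplectic matrix \([U,J\trans U]\).
The \((2,1)\) block becomes \(\gamma cc\trans\) with a unit vector \(c\).
Householder reflections give an orthogonal \(Z\) with last column \(c\) that
brings the \((1,1)\) block to upper Hessenberg form, and \(\diag\{Z,Z\}\)
completes the reduction.
This last step is the reduction of Byers~\cite{Byers}.

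\begin{lemma}
\label{lem:specialize}
Let \(\pi\) be a place from \(\FF\) to \(\KK\) that is defined on the entries
of \(H\).
If \(H\) has a Lagrangian subspace of coupling rank \(\rho\) over \(\FF\), then
\(\pi(H)\) has one of coupling rank at most \(\rho\) over \(\KK\).
\end{lemma}
\begin{proof}
Take a basis matrix, and multiply it on the right by the inverse of an
\(n\times n\) submatrix whose determinant has least valuation.
The result \(U\) contains \(I_n\) and, by Cramer's rule, has entries in
\(\mathcal O\).
Thus \(\pi(U)\) spans a Lagrangian subspace.
Applying \(\pi\) cannot increase the rank of \(U\trans JHU\).
\end{proof}

\section{Obstructions to finite algorithms}
\label{sec:obstructions}

\subsection{The Bethe--Salpeter eigenvalue problem}
The characteristic polynomial of \(H\) is even.
We write it as \(\chi(s)=q(s^2)\), where \(q\) has degree \(n\).
All roots of \(q\) are real if and only if every eigenvalue of \(H\), or
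equivalently of \(\HB\), is real or purely imaginary.
This condition, which is weaker than definiteness, marks the limit of the
Hermitian kernels.
The use of complex conjugation in the proof goes back to the classical argument
that an angle trisector cannot duplicate the cube~\cite{Gleason}.

\begin{theorem}
\label{thm:eig}
Consider inputs of any of the kinds \emph{(I)--(III)}.
\begin{enumerate}
\item There is an algorithm of bounded length that computes all eigenvalues and
eigenspaces of \(H\) whenever every eigenvalue is real or purely imaginary.
It uses \emph{(R)} and one call to \emph{(E)}, for a matrix of order at most
\(n\).
\item Let \(n\geq5\), and let the input be generic and such that \(H\) has an
eigenvalue that is neither real nor purely imaginary.
Then no finite algorithm using \emph{(E)} and \emph{(R)} produces an eigenvalue
of \(H\), or a basis of an invariant subspace other than \(0\) and
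\(\CC^{2n}\).
This remains true if the algorithm may also take arbitrary complex radicals and
solve complex polynomial equations of degree less than \(n\).
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, apply Lemma~\ref{lem:jacobi} to \(q/\gcd(q,q')\), take
square roots, and find the eigenspaces by elimination.

For the second part, let \(W=\{\pm1\}^n\rtimes S_n\) be the group of
permutations of the roots \(\pm s_1,\dotsc,\pm s_n\) of \(\chi\) that respect
the pairing.
For a field \(\FF\) with \(k_0(a)\subset\FF\subset\CC\), let
\(\Gamma_\FF\subset W\) be the Galois group of \(\chi\) over \(\FF\).

We first check that \(\Gamma_{k_0(a)}=W\).
This group contains a conjugate of the Galois group of every separable
specialization of \(\chi\).
It suffices to find one specialization whose group maps onto \(S_n\), and one
whose group contains a single sign change.
In case~(III), take first \(G=0\), \(C=0\) and \(F\) with indeterminate
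entries.
Then take \(F=\diag\{x,2,\dotsc,n\}\) with \(x\) indeterminate and
\(GG\trans=C\trans C=e_1e_1\trans\), which gives
\[
\chi(s)=(s^2-x^2-1)\prod_{j=2}^n(s^2-j^2).
\]
The same matrices serve in case~(I).
In case~(II), \(q\) is the characteristic polynomial of \(-(A-B)(A+B)\).
Every square matrix over a field is a product of two symmetric matrices, so we
may specialize this product to a matrix of indeterminates and to
\(\diag\{x,2^2,\dotsc,n^2\}\).

Let \(V_0\) be the group of even sign changes, and let \(W'=V_0\rtimes A_n\).
We need the following fact.
\begin{quote}
If \(W'\subset\Gamma\subset W\), then every normal subgroup \(\Delta\) of
\(\Gamma\) with nontrivial image in \(S_n\) contains \(W'\).
\end{quote}
The image of \(\Delta\) is normalized by \(A_n\), so it contains \(A_n\)
because \(n\geq5\).
The commutator of an element of \(\Delta\) lying over the cycle \((i\;j\;k)\)
with the sign change at \(\{i,l\}\), where \(l\notin\{i,j,k\}\), is the sign
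change at \(\{i,j\}\).
Hence \(V_0\subset\Delta\).
In \(W/V_0\cong\{\pm1\}\times S_n\), the commutator subgroup of \(\Delta/V_0\)
is \(\{1\}\times A_n\).
This proves the fact.

We now show by induction that the computed numbers lie in a field
\(\FF\subset\RR\) with \(\Gamma_\FF\supset W'\).
Each kernel call returns elements of a finite Galois extension \(\EE\) of the
current field \(\FF\), and \(\Gamma_\EE\) is normal in \(\Gamma_\FF\).
It is enough to choose \(\EE\) so that \(\Gamma_\EE\) has nontrivial image in
\(S_n\), for then \(\EE\cap\RR\) can serve as the next field.

For (E) or (R), let \(\EE\) be the splitting field of the polynomial being
solved.
Then \(\EE\subset\RR\), so \(\Gamma_\EE\) contains complex conjugation, which
moves a root of \(q\) by hypothesis.
For a binomial \(f\), or a polynomial \(f\) of degree less than \(n\), over
\(\FF(\mi)\), let \(\EE\) be the splitting field of \((z^2+1)f\conj f\) over
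\(\FF\).
Every composition factor of \(\Gal(\EE/\FF)\) is cyclic or has order at most
\((n-1)!\).
Thus its quotient \(\Gamma_\FF/\Gamma_\EE\) has no composition factor \(A_n\),
and the image of \(\Gamma_\EE\) in \(S_n\) cannot be trivial.
This completes the induction.

The same argument gives \(\Gamma_{\FF(\mi)}\supset W'\) for the final field.
Since \(W'\) is transitive on the \(2n\) roots, \(\chi\) is irreducible over
\(\FF(\mi)\).
So \(H\) has neither an eigenvalue nor a nontrivial invariant subspace over
that field.
\end{proof}

Under the hypotheses of the second part, no finite algorithm built from these
kernels decouples \(\HB\) into two smaller blocks, which is what an exact
version of the Tamm--Dancoff approximation \(B\approx0\) would have to do.
In case~(III), none solves the Riccati equation
\(C\trans C+F\trans X+XF-XGG\trans X=0\), because the graph of a solution is an
invariant subspace.

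\subsection{The Hamiltonian Hessenberg form}
We turn to the reduction to condensed form by algorithms that use only (E).
For inputs of kind~(I), Lemma~\ref{lem:place} carries the obstruction of Ammar
and Mehrmann from definite matrices to almost all matrices.
For inputs of kind~(III) no real input provides an obstruction, and we find one
over a Laurent field instead.
It is a direct sum of single-input problems, each of which has a Hessenberg
form by itself.
The valuation argument at the end is that of Springer's theorem on forms over
valued fields~\cite[Chapter~VI]{Lam}.

\begin{theorem}
\label{thm:curse}
Suppose that a finite algorithm using only \emph{(E)} produces a real
symplectic matrix \(S\), not necessarily orthogonal, from a generic input.
Let \(\rho\) be the rank of the \((2,1)\) block of \(S^{-1}HS\).
For inputs of kind \emph{(I)}, we have \(\rho=n\).
For inputs of kind \emph{(III)}, we have
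\[
\rho\geq\min\Bigl\{m,\;p,\;\Bigl\lfloor\frac{n+2}{4}\Bigr\rfloor\Bigr\}.
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:place} and~\ref{lem:specialize}, every input of the same
kind and dimensions over a Laurent field \(\KK\) has a Lagrangian subspace over
\(\KK\) of coupling rank at most \(\rho\).
In case~(I), take \(\KK=\RR\) and \(H=-J\).
Then \(JH=I_{2n}\), so \(\rho=n\).

In case~(III), let \(r\) be the claimed bound, which we may assume to be
positive.
Put
\[
\KK=\RR((t))((t_1))\cdots((t_{2r-1})),\qquad
\EE=\CC((\sigma))((t_1))\cdots((t_{2r-1})),\qquad \sigma^2=t.
\]
We equip \(\EE\) with the involution \(*\) that sends \(\sigma\) to
\(-\sigma\) and fixes \(\KK\) \emph{and} \(\CC\).
For matrices, \(*\) includes transposition.
Choose \(s_1,s_2\in\CC\sigma\) with \(s_1^2=\mi t\) and \(s_2^2=2\mi t\).
For any data \(F\), \(G\), \(C\) over \(\KK\) and for \(s\in\{s_1,s_2\}\), we
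have \(s^*=-s\), so
\[
h_s=J(H-sI)=\begin{bmatrix} -C\trans C & (sI-F)^* \\ sI-F & GG\trans
\end{bmatrix}
\]
is Hermitian with respect to \(*\).
We examine the Witt index of the form \(h=\diag\{h_{s_1},-h_{s_2}\}\) on
\(\EE^{4n}\), that is, the largest dimension of a subspace on which \(h\)
vanishes.

\emph{Step 1: a lower bound on the index.}
Let \(\mathcal V\subset\EE^{2n}\) be spanned by a Lagrangian subspace over
\(\KK\) of coupling rank at most \(\rho\).
On \(\mathcal V\), both \(h_{s_1}\) and \(h_{s_2}\) restrict to the form
\(x^*JHy\), whose radical \(\mathcal R\) has dimension at least \(n-\rho\).
Therefore \(h\) vanishes on
\[
\{(x,y)\in\mathcal V\oplus\mathcal V : x-y\in\mathcal R\},
\]
and its Witt index is at least \(2n-\rho\).

\emph{Step 2: the Witt class of \(h\).}
Suppose that \(sI-F\) is invertible.
Let \(Z=C(sI-F)^{-1}\) and \(T(s)=ZG\), and suppose that
\(\Phi(s)=I_m+T(s)^*T(s)\) is invertible as well.
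Consider the Hermitian matrix
\[
\begin{bmatrix}
0 & I_n & Z^* & 0 \\
I_n & 0 & 0 & G \\
Z & 0 & I_p & 0 \\
0 & G\trans & 0 & -I_m
\end{bmatrix}.
\]
The Schur complement of its last two diagonal blocks is
\(\bigl[\begin{smallmatrix}-Z^*Z&I\\I&GG\trans\end{smallmatrix}\bigr]\), which
is congruent to \(h_s\).
Its leading \(2n\times2n\) block is hyperbolic, with Schur complement
\(\bigl[\begin{smallmatrix}I_p&-T(s)\\-T(s)^*&-I_m\end{smallmatrix}\bigr]\),
which is congruent to \(\diag\{I_p,-\Phi(s)\}\).
Hence \(h_s\) is nonsingular, and \([h_s]=[I_m]-[\Phi(s)]\) in the Witt group
of \((\EE,*)\).
It follows that
\begin{equation}
\label{eq:witt}
[h]=[\Phi(s_2)]-[\Phi(s_1)].
\end{equation}

\emph{Step 3: the choice of data.}
Define even polynomials \(d_j,g_j\in\KK[s]\) by
\begin{align*}
d_1+\mi g_1&=s^2-\mi t(1+t_1),\\
d_j+\mi g_j&=\bigl(s^2-\mi t(1+t_{2j-2})\bigr)
\bigl(s^2-\mi t(2+t_{2j-1})\bigr),\qquad j=2,\dotsc,r.
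\end{align*}
Each \(d_j\) is monic, \(\deg g_j<\deg d_j\), and
\(\sum_j\deg d_j=4r-2\leq n\).
Realize each \(g_j/d_j\) as the transfer function of a system in companion form
with one input and one output.
Take the direct sum of these \(r\) systems, and pad \(F\), \(G\), \(C\) with
zeros to the required sizes.
We have \(d_1=s^2\) and \(d_j=s^4-t^2(1+t_{2j-2})(2+t_{2j-1})\) for
\(j\geq2\), while \(s_k^4=-k^2t^2\).
Thus \(d_j(s_k)\neq0\), and \(s_kI-F\) is invertible.
Since \(d_j\) and \(g_j\) are even, their values at \(s_k\) are fixed by \(*\).
Writing \(f_j=d_j^2+g_j^2\), we obtain
\[
\Phi(s_k)=\diag\Bigl\{\frac{f_1(s_k)}{d_1(s_k)^2},\dotsc,
\frac{f_r(s_k)}{d_r(s_k)^2},1,\dotsc,1\Bigr\},
\]
where
\begin{align*}
f_1(s_k)&=t^2\bigl((1+t_1)^2-k^2\bigr),\\
f_j(s_k)&=t^4\bigl((1+t_{2j-2})^2-k^2\bigr)\bigl((2+t_{2j-1})^2-k^2\bigr),
\qquad j\geq2.
\end{align*}
These values are nonzero.
By~\eqref{eq:witt}, \(h\) is Witt equivalent to the diagonal form of dimension
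\(2r\) with coefficients \(-f_j(s_1)\) and \(f_j(s_2)\), \(j=1,\dotsc,r\).

\emph{Step 4: this diagonal form is anisotropic.}
Let \(v\) be the natural valuation of \(\EE\).
It is invariant under \(*\), and its value group \(\mathbb Z^{2r}\) has the
basis \(v(\sigma),v(t_1),\dotsc,v(t_{2r-1})\).
Modulo \(2\mathbb Z^{2r}\),
\[
v(f_1(s_1))\equiv v(t_1),\quad v(f_1(s_2))\equiv0,\quad
v(f_j(s_1))\equiv v(t_{2j-2}),\quad v(f_j(s_2))\equiv v(t_{2j-1})
\]
for \(j\geq2\).
So the \(2r\) coefficients \(c_l\) lie in distinct classes.
Since \(v(x^*x)=2v(x)\), the nonzero terms of a sum \(\sum_lc_lx_l^*x_l\) have
distinct valuations, and the sum vanishes only if all \(x_l\) do.

The anisotropic part of \(h\) therefore has dimension \(2r\), and the Witt
index of \(h\) is \(2n-r\).
Comparing with Step~1 gives \(\rho\geq r\).
\end{proof}

The choices \(S=I_{2n}\) and \(S=J\) give \(\rho\leq p\) and \(\rho\leq m\),
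respectively.
Hence the bound is attained whenever \(n\geq4\min\{m,p\}-2\).
In particular, for \(n\geq6\), a finite Hessenberg reduction of~\eqref{eq:LQ}
using only (E) exists if and only if \(\min\{m,p\}=1\), which is the case
treated by Byers.

\section{Algorithms for the Hessenberg reduction}
\label{sec:algorithms}
The obstruction above rests on elements such as \(t_j\) that are not squares.
It disappears when (R) is available.
We now show that (E) and (R) together suffice.
To obtain a bound on the length that is independent of the data, we have to
work over all ordered fields, including nonarchimedean ones.

\subsection{A norm equation}
Call a field \emph{spectrally closed} if it is Euclidean and contains the
eigenvalues of all its symmetric matrices.
A nonzero element of a field is \emph{totally positive} if it is positive in
every ordering; the condition is empty if there is no ordering.
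We say that \(\FF\) has the \emph{norm property} if, for every finite extension
\(\LL\) of \(\FF\), every totally positive \(\theta\in\LL\), and every
\(b\in\LL^\times\), the equation
\begin{equation}
\label{eq:norm}
x^2-\theta y^2=b
\end{equation}
has a solution in \(\LL\).

The idea of the next proof is that having simple real roots is an open
condition on a polynomial, so that (E) can turn an approximate solution into an
exact one.
The same principle underlies the theorems of Moret-Bailly~\cite{MB} and
Pop~\cite{Pop} on totally real points of varieties.

\begin{lemma}
\label{lem:norm}
Every spectrally closed field \(\FF\) has the norm property.
\end{lemma}
\begin{proof}
Let \(d=[\LL:\FF]\).
We may multiply \(\theta\) by a nonzero square \(c^2\).
For \(c\) outside a proper algebraic subset of \(\LL\cong\FF^d\), the
conjugates of \(\theta c^2\) are distinct.
So we may assume that \(\LL=\FF(\theta)\).
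We may also assume that \(\FF\) has finite transcendence degree over \(\QQ\).
Indeed, it can be replaced by the relative algebraic closure in \(\FF\) of the
field generated by the coefficients of the minimal polynomial of \(\theta\) and
the coordinates of \(b\).
This subfield is spectrally closed, and \(\theta\) remains totally positive,
because this means that the real roots of its minimal polynomial are positive.
We use induction on the transcendence degree.

Let \(\mathcal N\subset\LL^\times\) be the group of nonzero values of
\(x^2-\theta y^2\), and give \(\LL\cong\FF^d\) the product of the order
topologies.
Suppose that a polynomial \(f\) over \(\FF\) of degree less than \(d\)
satisfies
\begin{equation}
\label{eq:cone}
(-1)^jf(j)>0,\qquad j=0,1,\dotsc,d-1.
\end{equation}
Then \(f\) has \(d-1\) distinct positive roots \(\mu_j\) in the real closure,
and they lie in \(\FF\) by Lemma~\ref{lem:jacobi}.
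Thus \(f(\theta)=c\prod_j(\mu_j-\theta)\) with \(c>0\).
Since \(c\) and the \(\mu_j\) are squares, \(f(\theta)\in\mathcal N\).
The conditions~\eqref{eq:cone} define a nonempty open subset of \(\LL\).
Hence \(\mathcal N\) and its coset \(b\mathcal N\) are open.
It now suffices to approximate \(b\) arbitrarily well by values of
\(x^2-\theta y^2\), for one of these then lies in \(b\mathcal N\).

If \(\FF\) is archimedean, it is dense in \(\RR\), and \(\LL\) is dense in
\(\LL\otimes_\FF\RR\).
In this algebra \(\theta\) is the square of a unit, so~\eqref{eq:norm} is
solvable there, and we are done.
This includes the case of transcendence degree zero.

Otherwise, the convex valuation rings of \(\FF\) form a finite chain.
The largest proper one defines a valuation of rank one that induces the order
topology.
Its value group is \(2\)-divisible because \(\FF\) is Euclidean.
Its residue field \(\conj\FF\) is ordered and has smaller transcendence degree.
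Moreover \(\conj\FF\) is spectrally closed: positive elements and symmetric
matrices lift to the valuation ring, which contains the resulting square roots
and eigenvalues because it is integrally closed.
By induction, \(\conj\FF\) has the norm property.

Let \(\widehat\FF\) be the completion of \(\FF\).
Then \(\LL\) is dense in \(\LL\otimes_\FF\widehat\FF\), which is a product of
complete valued fields \(\LL_w\).
The value group of \(\LL_w\) is torsion free and has a \(2\)-divisible subgroup
of finite index, so it is \(2\)-divisible.
After multiplication by squares in \(\LL_w\), both \(\theta\) and \(b\) become
units.
Every ordering of the residue field of \(\LL_w\) lifts to \(\LL_w\) by the
Baer--Krull theorem, and then restricts to \(\LL\).
Hence the residue of \(\theta\) is totally positive.
The residue field of \(\LL_w\) is finite over \(\conj\FF\), so~\eqref{eq:norm}
is solvable in it, and by Hensel's lemma in \(\LL_w\).
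Thus~\eqref{eq:norm} is solvable in \(\LL\otimes_\FF\widehat\FF\), which gives
the required approximations.
\end{proof}

\subsection{A reduction of bounded length}
\label{subsec:bounded}
We next rewrite the quadratic equations of~\cite{AM} as a norm equation.
Suppose that the minimal polynomial of a Hamiltonian matrix \(H\) over \(\FF\)
is squarefree and has the form \(q_0(s^2)\), with \(d=\deg q_0\).
The algebra \(\mathcal L=\FF[\theta]/(q_0)\) is a product of fields, and it
acts on \(\FF^{2n}\) with \(\theta\) acting as \(H^2\).
The matrix \(JH^k\) is symmetric for odd \(k\) and skew-symmetric for even
\(k\).
Since the trace form of \(\mathcal L\) over \(\FF\) is nondegenerate, the
identity
\begin{equation}
\label{eq:beta}
\Tr\bigl(\ell\,\beta(x,y)\bigr)=x\trans JH\ell(H^2)y
\qquad\text{for all }\ell\in\mathcal L
\end{equation}
defines a symmetric \(\mathcal L\)-bilinear form \(\beta\).
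Put \(\varphi(x)=\beta(x,x)\).
For any polynomial \(g\), we have \(g(H)\trans J=Jg(-H)\), and hence
\begin{equation}
\label{eq:mult}
\varphi\bigl(g(H)x\bigr)=g(s)g(-s)\,\varphi(x),\qquad s^2=\theta.
\end{equation}
If \(g=\xi+s\eta\) with \(\xi,\eta\in\mathcal L\), the factor is
\(\xi^2-\theta\eta^2\).
We also recall Euler's formula
\begin{equation}
\label{eq:euler}
\Tr\bigl(\theta^j/q_0'(\theta)\bigr)=
\begin{cases}0,&0\leq j\leq d-2,\\1,&j=d-1.\end{cases}
\end{equation}

\begin{lemma}
\label{lem:rankone}
Let \(\FF\) be a Euclidean field with the norm property, and let \(H\) be a
Hamiltonian matrix over \(\FF\) with no eigenvalue on the imaginary axis of the
real closure.
Then \(H\) has a Lagrangian subspace over \(\FF\) of coupling rank at most one.
\end{lemma}
\begin{proof}
We use induction on \(n\), the case \(n=0\) being trivial.
Suppose first that \(H\) has a nonzero isotropic invariant subspace
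\(\mathcal U\) over \(\FF\).
Apply the induction hypothesis to the symplectic space
\(\mathcal U^\perp/\mathcal U\).
The preimage of the resulting subspace is Lagrangian.
It has the same coupling rank, since \(x\trans JHu=0\) for
\(x\in\mathcal U^\perp\) and \(u\in\mathcal U\).

Now suppose that there is no such \(\mathcal U\).
As \(H\) is nonsingular and similar to \(-H\), its minimal polynomial is even,
and so is the product \(\mu\) of its distinct monic irreducible factors.
If \(\mu(H)\neq0\), let \(k\geq1\) be maximal with \(\mu(H)^k\neq0\).
Then \((\mu(H)^k)\trans J\mu(H)^k=J\mu(H)^{2k}=0\), so the range of
\(\mu(H)^k\) is isotropic and invariant, a contradiction.
Hence the minimal polynomial is a squarefree polynomial \(q_0(s^2)\), and
\(\varphi\) is defined.
If \(\varphi(x)=0\), then \(x\trans JH^kx=0\) for all \(k\), so the Krylov
space of \(x\) is isotropic and invariant.
Thus \(\varphi(x)\neq0\) for \(x\neq0\).

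The factors \(\LL\) of \(\mathcal L\) split \(\FF^{2n}\) into nonzero
\(\beta\)-orthogonal components \(V_\LL\).
In each \(\LL\), the element \(\theta\) is totally positive, since every real
root of \(q_0\) is positive.
Take \(0\neq x\in V_\LL\).
By~\eqref{eq:mult}, the vectors \(x\) and \(Hx\) span a nondegenerate plane
over \(\LL\), on which \(\varphi\) is \(\varphi(x)(\xi^2-\theta\eta^2)\).
By the norm property, \(\varphi\) takes every value in \(\LL^\times\) on this
plane.
If \(V_\LL\) contained a vector \(y\neq0\) orthogonal to the plane, we could
choose \(z\) in the plane with \(\varphi(z)=-\varphi(y)\), and \(y+z\) would be
a nonzero zero of \(\varphi\).
Hence every \(V_\LL\) is such a plane.
It follows that \(d=n\) and that some \(x\in\FF^{2n}\) satisfies
\begin{equation}
\label{eq:target}
\varphi(x)=1/q_0'(\theta).
\end{equation}

By~\eqref{eq:beta} and~\eqref{eq:euler}, we have \(x\trans JH^kx=0\) for
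\(k\leq2n-2\) and \(x\trans JH^{2n-1}x=1\).
The matrix with entries \((H^ix)\trans JH^jx=(-1)^ix\trans JH^{i+j}x\),
\(0\leq i,j<2n\), is therefore anti-triangular and nonsingular.
So \(x,Hx,\dotsc,H^{n-1}x\) is a basis of a Lagrangian subspace.
In this basis, only the last diagonal entry of the form defined by \(JH\) is
nonzero.
\end{proof}

\begin{theorem}
\label{thm:reduction}
For every \(n\), there is an algorithm of bounded length, using \emph{(E)},
\emph{(R)} and rational constants, with the following property.
Given any real Hamiltonian matrix \(H\) of order \(2n\) with no eigenvalue on
the imaginary axis, it returns an orthogonal symplectic \(Q\) such that
\(Q\trans HQ\) is in Hamiltonian Hessenberg form.
\end{theorem}
\begin{proof}
Enumerate the programs without branching, \(P_1,P_2,\dotsc\), that start from
\(0\), \(1\) and the entries of \(H\).
An instruction is an arithmetic operation, a square root, or the request for
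the \(j\)th eigenvalue of a symmetric matrix formed from earlier values.
Let \(\Psi_k(H)\) say that all instructions of \(P_k\) are defined on \(H\),
and that its last \(4n^2\) values form a matrix \(Q\) as required.
Let \(\Theta(H)\) say that \(H\) is Hamiltonian and has no imaginary
eigenvalue.
These are first-order formulas in the language of ordered fields.

Let \(R\) be any real closed field, and let \(H\) be a matrix over \(R\)
satisfying \(\Theta\).
The values that the programs can compute from \(H\) form a spectrally closed
subfield \(\FF\) of \(R\).
By Lemmas~\ref{lem:norm} and~\ref{lem:rankone} and
Section~\ref{subsec:coupling}, a suitable \(Q\) exists over \(\FF\).
So \(\Psi_k(H)\) holds for some \(k\).
In other words, the axioms of real closed fields are inconsistent with the set
of formulas \(\Theta(H),\neg\Psi_1(H),\neg\Psi_2(H),\dotsc\).
By the compactness theorem, they are inconsistent with a finite subset.
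Hence there is \(k(n)\) such that one of \(P_1,\dotsc,P_{k(n)}\) succeeds on
each admissible \(H\).
The algorithm runs these programs in turn, abandoning a program at an undefined
instruction, and tests each output.
\end{proof}

A valid \(k(n)\) can in principle be found with Tarski's decision procedure,
but the proof gives no useful estimate of it.

\subsection{An explicit algorithm for simple eigenvalues}
If the length may depend on the data and the eigenvalues are simple, the
construction becomes explicit, and a single call to (E) is enough.
In this case \(q_0=q\).
The approximation in Lemma~\ref{lem:norm} can be supplied by Newton's iteration
for the sign function~\cite[Chapter~5]{Higham}, stopped after finitely many
steps.
This leads to Algorithm~\ref{alg:hess}.
Its polynomial arithmetic takes place in \(\RR[s]/(\chi)\), and even elements
are identified with polynomials in \(\theta=s^2\) of degree less than \(n\).
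Almost every vector \(x_0\) is a cyclic vector of \(H\).

\begin{algorithm}[!tb]
\caption{Exact reduction to Hamiltonian Hessenberg form}
\label{alg:hess}
\begin{algorithmic}[1]
\REQUIRE A real Hamiltonian \(H\) with \(2n\) distinct eigenvalues, none on the
imaginary axis, and a cyclic vector \(x_0\in\RR^{2n}\) of \(H\).
\ENSURE An orthogonal symplectic \(Q\) with \(Q\trans HQ\) in Hamiltonian
Hessenberg form.
\STATE Compute \(q\) and \(b=q'(\theta)\varphi(x_0)\).
\STATE Choose \(f_0\) of degree \(n-1\), coprime to \(q\), that
satisfies~\eqref{eq:cone} with \(d=n\). Set \(u=f_0/b\) and \(z=s\).
\REPEAT
\STATE \(z\leftarrow(z+z^{-1})/2\),\quad
\(g\leftarrow\bigl((u+1)+z(u-1)\bigr)/2\),\quad
\(f\leftarrow g(s)g(-s)\,b\).
\UNTIL{\(f\) is coprime to \(q\) and satisfies~\eqref{eq:cone} with \(d=n\)}
\STATE Factor \(f=c\prod_{j=1}^{n-1}(\mu_j-\theta)\) by Lemma~\ref{lem:jacobi}
and one call to (E).
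\STATE Set \(\hat g=g\big/\bigl(\sqrt c\,\prod_j(\sqrt{\mu_j}-s)\bigr)\) and
\(x=\hat g(H)x_0\).
\STATE Orthonormalize \(x,Hx,\dotsc,H^{n-1}x\), in this order, to obtain \(U\).
Set \(Q=[U,J\trans U]\).
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:explicit}
On every input that meets its requirements, Algorithm~\ref{alg:hess} leaves its
loop after a finite number \(k\) of passes and returns an exact reduction.
It uses \(O(n^3+kn^2)\) arithmetic operations and square roots, and one
symmetric tridiagonal eigenvalue problem of order \(n-1\).
\end{theorem}
\begin{proof}
The value of \(\varphi(x_0)\) at a root \(s_j^2\) of \(q\) is a nonzero
multiple of the product of the coordinates of \(x_0\) along the eigenvectors
for \(s_j\) and \(-s_j\).
Since \(x_0\) is cyclic, \(b\) is invertible.
The element \(z\) is odd in \(s\).
Its value at each root of \(\chi\) stays in the same open half-plane and
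converges to \(1\) or \(-1\).
Hence \(z\) stays invertible, and
\[
g(s)g(-s)=u+\tfrac14(1-z^2)(u-1)^2\longrightarrow u.
\]
So \(f\to f_0\).
The stopping condition is open and holds for \(f_0\), so the loop ends.

By construction \(\hat g(s)\hat g(-s)=1/b\), and~\eqref{eq:mult} shows that
\(x\) satisfies~\eqref{eq:target}.
By the last paragraph of the proof of Lemma~\ref{lem:rankone}, \(U\) spans a
Lagrangian subspace and \(U\trans JHU\) is a multiple of \(e_ne_n\trans\).
As \(U\) is an Arnoldi basis, \(U\trans HU\) is upper Hessenberg.
Each pass needs a fixed number of polynomial products and Euclidean algorithms,
at cost \(O(n^2)\).
The remaining steps cost \(O(n^3)\).
\end{proof}

We present Algorithm~\ref{alg:hess} to exhibit the mechanism.
It works with the coefficients of the characteristic polynomial, and we do not
recommend it for floating-point computation.

\subsection{Square roots without an eigensolver}
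It remains to ask whether (R) alone is enough.
We have not been able to decide this, but we can identify the difficulty.
Extending a conjecture of Bogomolov, Positselski~\cite{Positselski} conjectured
that adjoining to a field all roots of \(2\)-power order of all its elements
gives a field of \(2\)-cohomological dimension at most one.
For a \emph{quadratically closed} field, in which every element is a square,
this predicts the second statement below.
To our knowledge that statement is open.

\begin{theorem}
\label{thm:sqrt}
The following statements are equivalent.
\begin{enumerate}
\item Theorem~\ref{thm:reduction} holds for every \(n\) without kernel
\emph{(E)}.
\item Every quaternion algebra over a finite extension of a quadratically
closed field of characteristic zero is split.
\end{enumerate}
\end{theorem}
\begin{proof}
Recall that the quaternion algebra \((\theta,b)_\LL\) is split if and only
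if~\eqref{eq:norm} is solvable in \(\LL\).

Assume the second statement.
By the proof of Theorem~\ref{thm:reduction}, it suffices to show that every
Euclidean field \(\FF\) has the norm property.
The field \(\FF(\mi)\) is quadratically closed.
So for a finite extension \(\LL\) of \(\FF\), all quaternion algebras over
\(\LL(\mi)\) are split, and we may assume that \(\mi\notin\LL\).
If \(u\in\LL^\times\) is a sum of two squares, then \(u\) is the norm of some
\(z\in\LL(\mi)\).
For every \(b\), the class of \((u,b)_\LL\) is the corestriction of that of
\((z,b)_{\LL(\mi)}\), so it is trivial.
If \(w=u+c^2\neq0\), then both \((w,u)\) and \((w,-u)\) are split.
Hence \((w,-1)\) is split, and \(w\) is again a sum of two squares.
Totally positive elements are sums of squares, and by induction they are sums
of two squares.
The norm property follows.

Conversely, assume the first statement, and let \(\KK\) be quadratically closed
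of characteristic zero.
We claim that every Hamiltonian matrix \(H_0\) over \(\KK\) has a Lagrangian
subspace over \(\KK\) of coupling rank at most one.
Run the algorithm on a generic real input \(a\) of kind~(I) without imaginary
eigenvalues.
The output lies in a tower of quadratic extensions of \(\QQ(a)\).
As at the start of the proof of Lemma~\ref{lem:place}, there is a place from
\(\QQ(a)\) to \(\KK\) that sends \(H(a)\) to \(H_0\).
It extends along the tower, because each residue extension has degree at most
two and \(\KK\) is quadratically closed.
Lemma~\ref{lem:specialize} proves the claim.

Now let \([\LL:\KK]=n\) and \(\theta,b\in\LL^\times\).
We may assume that \(\theta\) is not a square in \(\LL\) and, as before, that
it generates \(\LL\), with minimal polynomial \(q_0\).
Let \(V=\LL(s)\), where \(s^2=\theta\), and let \(*\) be its nontrivial
automorphism over \(\LL\).
The form
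\[
\omega(x,y)=\frac12\Tr_{V/\KK}\Bigl(\frac{x^*y}{s\,b\,q_0'(\theta)}\Bigr)
\]
is alternating and nondegenerate.
In a symplectic basis, multiplication by \(s\) is a Hamiltonian matrix \(H_0\),
for which \(\varphi(x)=x^*x/(b\,q_0'(\theta))\).
Let \(\mathcal V\) be a Lagrangian subspace of coupling rank at most one.
For \(y\in\mathcal V\), the requirement \(H_0y\in\mathcal V\) is at most one
linear condition.
Imposing it \(n-1\) times gives \(x\neq0\) with
\(x,H_0x,\dotsc,H_0^{n-1}x\in\mathcal V\).
Then \(\Tr(\theta^j\varphi(x))=0\) for \(0\leq j\leq n-2\).
By~\eqref{eq:euler} and nondegeneracy of the trace form,
\(\varphi(x)=c/q_0'(\theta)\) with \(c\in\KK^\times\).
Thus \(x^*x=cb\).
Since \(c\) is a square, \eqref{eq:norm} is solvable.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}
We have determined how far a Bethe--Salpeter problem of order at least ten can
be reduced to Hermitian eigenvalue problems by finitely many exact operations.
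The reduction is possible when all eigenvalues are real or purely imaginary,
and impossible for almost all other inputs.
For those inputs, some iteration outside the Hermitian kernels is unavoidable.

For the Hamiltonian Hessenberg form, the answer depends on which square roots
are allowed.
Elimination, Givens and Householder transformations, singular value
decompositions and Hermitian eigendecompositions cannot reach it in finitely
many steps, already for generic control problems with six states, two inputs
and two outputs.
With unrestricted square roots added, a reduction of bounded length exists for
all Hamiltonian matrices without imaginary eigenvalues.

Two questions remain open.
One is whether the reduction can have length polynomial in \(n\), independently
of the data, and whether it can be made numerically stable.
The other is whether the eigensolver can be removed, which by
Theorem~\ref{thm:sqrt} is a question about quaternion algebras.

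\end{document}
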